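\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfk}{\boldsymbol{\kappa}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\up}{{\uparrow}}
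\newcommand{\down}{{\downarrow}}
\DeclareMathOperator{\mg}{MG}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\title{Pipelined Multilevel CNNs of Optimal Size for Parametric PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many weights a convolutional neural network (CNN) needs to solve the parametric diffusion equation to algebraic accuracy on a mesh of width $h$. Known constructions unroll a multigrid method and spend $O(m\log(1/h))$ weights on $m$ V-cycles. We reproduce the same $m$ cycles, to any precision, with $O(\log(1/h)+\log^2 m)$ weights. For uniformly elliptic coefficients without any regularity, accuracy $\eps$ then costs $O(\log(1/h)+(\log\log(1/\eps))^2)$ weights instead of $O(\log(1/h)\log(1/\eps))$. For $\eps=h^s$ with any fixed $s>0$ this is $O(\log(1/h))$, and we prove a matching lower bound.

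The networks have $3\times3$ kernels, strides at most two and boundedly many channels. Their feature maps exceed the input size by a polylogarithmic factor. Some strides act in one direction only, and we show that the bound is false for networks without such strides, including the usual UNets.
\end{abstract}

\section{Introduction}

Neural networks are widely used as surrogates for partial differential equations (PDEs) that must be solved for many values of a parameter, as in uncertainty quantification. A basic question is how large such a surrogate has to be. We study it for the parametric stationary diffusion equation
\begin{equation}\label{eq:pde}
-\operatorname{div}_x\big(\kappa(\bfy,x)\nabla_x u(\bfy,x)\big)=f(x)\ \text{ in } D=[0,1]^2,\qquad u(\bfy,\cdot)=0\ \text{ on }\partial D,
\end{equation}
where $\bfy$ ranges over a set $\Gamma\subseteq\RR^\NN$.

\citet{HGE} treated the discretized coefficient as an image and showed that convolutional neural networks (CNNs) can emulate a multigrid solver. Their main theorem reproduces $m$ V-cycles, with $k$ smoothing steps per level and $k_0$ on the coarsest level, using
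\begin{equation}\label{eq:old}
O\big((k_0+k\log(1/h))\,m\big)
\end{equation}
weights. They deduce the bound $O(\log(1/h)\log(1/\eps))$ for accuracy $\eps$, regardless of the dimension of $\Gamma$. At $\eps=h$ this is $O(\log^2(1/h))$.

The product in \eqref{eq:old} arises because each cycle passes through all levels and cannot start before the previous cycle has ended. We show that a CNN can obtain the final iterate without following this order. Our contributions are as follows.
\begin{itemize}
\item \emph{Upper bounds.} Under the same hypotheses, \eqref{eq:old} can be replaced by
\[
O\big(\log(1/h)+\log^2(2mkk_0)\big)
\]
(Theorem~\ref{thm:main}). The discrete solution map of \eqref{eq:pde} is therefore approximated to accuracy $\eps$ with $O(\log(1/h)+(\log\log(1/\eps))^2)$ weights (Corollary~\ref{cor:solution}). No weights are shared between layers, so the same bounds hold for the depth.
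\item \emph{Lower bounds.} At least $\log(1/h)$ weights are necessary, for every activation function and already for $f\equiv1$ (Theorem~\ref{thm:lower}). The optimal size at accuracy $h^s$ is thus $\Theta(\log(1/h))$. If horizontal and vertical strides are required to agree, very high accuracy can cost exponentially more than in our construction (Theorem~\ref{thm:iso}).
\end{itemize}

\subsection{Related Work}

The closest result is \citet[Theorem~6]{HGE}. It was extended to locally refined meshes by \citet{SE} and to obstacle problems by \citet{EHS}. Both extensions use $O(Lm)$ weights for $m$ cycles on $L$ levels. We treat only the linear problem on uniform meshes, for which we know of no earlier improvement of \eqref{eq:old}. Other architectures modelled on V-cycles include those of \citet{HeXu} and \citet{ZB}. For a recent survey of unrolled solvers, whose depth is polylogarithmic in $1/\eps$, see \citet[Section~6.4]{SWZ}. \citet{KPRS} invert matrices inside fully connected networks by repeated squaring. This takes few matrix products, but the number of weights is polynomial in the matrix dimension.

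The question is related to the parallel complexity of elliptic solvers. The classical count for multigrid with $n$ unknowns is $O(\log^2 n)$ parallel steps \citep{Brandt}. Repeated squaring of a preconditioned iteration matrix leads to depth $\log n\cdot\log\log(1/\eps)$, which is still a product, and it needs dense matrices. Solvers of nearly linear work for general graph Laplacians \citep{PS,SZ} cover a much larger class, with depth $\operatorname{polylog}(n)\log(1/\eps)$.

Several known ideas enter our proof. The additive form of the V-cycle with smoothed prolongations is used by \citet{VY}. Riccati recursions from fine to coarse scales occur in multiscale estimation \citep{CWB}. Newton's iteration for inverses goes back to \citet{Schulz} for matrices, and \citet{Kung} treats it for power series. Overlapping such an iteration across the stages of a recursive factorization is the idea behind the stream contraction of \citet{PR} and the $O(\log^2n)$ factorizations of \citet{Reif}. Processing an index digit by digit with a bounded carry underlies quantized tensor trains \citep{Oseledets,KKT}. Our contribution is to apply pipelined elimination to the generating function of the multigrid iterates, where all Schur complements are exactly banded, and to carry out all stages simultaneously with one sequence of small convolutions.

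\subsection{Outline}

Section~\ref{sec:setting} fixes the discrete problem and Section~\ref{sec:mg} recalls the V-cycle. Section~\ref{sec:method} defines the networks and sketches the construction. The results are stated in Section~\ref{sec:analysis} and discussed in Section~\ref{sec:conclusion}. Appendix~\ref{app} contains all proofs.

\section{Problem setting}\label{sec:setting}

The weak form of \eqref{eq:pde} asks for $u\in H^1_0(D)$ with $\int_D\kappa\nabla u\cdot\nabla v=f(v)$ for all $v\in H^1_0(D)$. Our networks receive the discretized coefficient rather than $\bfy$, so we suppress the parameter. Logarithms are to base $2$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Discretization}

Fix an integer $N_1\ge2$. For $\ell=1,\dots,L$, divide $D$ into $N_\ell\times N_\ell$ squares, where $N_\ell=2^{\ell-1}N_1$, and cut each square along the direction $(1,1)$. Let $V_1\subset\dots\subset V_L\subset H_0^1(D)$ be the P1 finite element (FE) spaces. Put $N=N_L$ and $h=1/N$, so that $L\le\log(1/h)$.

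We identify $v\in V_\ell$ with its vector $\bfv$ of values at the interior nodes $I_\ell=\{1,\dots,N_\ell-1\}^2$. We write $\norm{\bfv}_{H^1}=\norm{v}_{H^1(D)}$, and $|\bfv|$ is the Euclidean norm. We use the standard estimates \citep{BS}
\begin{equation}\label{eq:fe}
c|\bfv|\le N_\ell\norm{v}_{L^2}\le C|\bfv|,\qquad \norm{\nabla v}_{L^2}^2\le 8|\bfv|^2\qquad(v\in V_\ell).
\end{equation}

The coefficient is given by its values $\bfk\in\RR^{(N+1)^2}$ at all vertices of the finest mesh, and $\kappa_h$ is their piecewise linear interpolant. This includes the convention $\kappa_h\in V_L$ of \citet{HGE}. Let $A_\ell$ be the stiffness matrix of $\int_D\kappa_h\nabla u\cdot\nabla v$ on $V_\ell$.

\begin{problem}[Discrete diffusion problem]\label{prob}
Given $\bfk$ and a load vector $\bff\in\RR^{I_L}$, find $\bfv_h(\bfk,\bff):=A_L^{-1}\bff$.
\end{problem}

For fixed $0<\kappa_-\le\kappa_+$, let $\mathcal K$ be the set of all $\bfk$ such that $|\kappa_h|\le\kappa_+$ and $\int_D\kappa_h|\nabla v|^2\ge\kappa_-\norm{\nabla v}_{L^2}^2$ for $v\in V_L$. It contains $[\kappa_-,\kappa_+]^{(N+1)^2}$. We put $\norm{\bff}_*=\sup_{\bfv\ne0}\bff^T\bfv/\norm{\bfv}_{H^1}$. For the load vector of $f\in H^{-1}(D)$, this is at most the dual norm of $f$.

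\section{A primer on the V-cycle}\label{sec:mg}

Let $P_\ell$ be the matrix of the inclusion $V_\ell\subset V_{\ell+1}$, so that $A_\ell=P_\ell^TA_{\ell+1}P_\ell$. A smoothing step on level $\ell$ with damping $\omega>0$ is $\bfu\gets\bfu+\omega(\bff-A_\ell\bfu)$. The V-cycle on level $1$ consists of $k_0$ smoothing steps. On a level $\ell\ge2$ it does the following.
\begin{enumerate}
\item Perform $k$ smoothing steps.
\item Run the V-cycle on level $\ell-1$ with initial guess $0$ and right-hand side $P_{\ell-1}^T(\bff-A_\ell\bfu)$. If its result is $\bfe$, add $P_{\ell-1}\bfe$ to $\bfu$.
\item Perform $k$ smoothing steps.
\end{enumerate}
The result of $m$ cycles on level $L$, started at $\bfu_0$, is denoted by $\mg^m_{k_0,k}(\bfu_0,\bfk,\bff)$. This is the map emulated by \citet{HGE}.

We need two known facts, whose short proofs are included in Appendix~\ref{app:mg}. The first is an algebraic identity \citep[cf.][]{VY}. Put
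\begin{equation}\label{eq:ER}
E_\ell=(I-\omega A_\ell)^k,\qquad R_1=\omega\sum_{i<k_0}(I-\omega A_1)^i,\qquad R_\ell=\omega\sum_{i<2k}(I-\omega A_\ell)^i\quad(\ell\ge2),
\end{equation}
where, as everywhere below, such sums start at $0$.

\begin{lemma}[Additive form]\label{lem:additive}
The V-cycle on level $\ell$ maps $\bfu$ to $\bfu+B_\ell(\bff-A_\ell\bfu)$, where
\[
B_1=R_1,\qquad B_\ell=R_\ell+(E_\ell P_{\ell-1})B_{\ell-1}(E_\ell P_{\ell-1})^T .
\]
\end{lemma}

The second is a convergence estimate without regularity assumptions. Sharper estimates are known \citep{BPWX}. A crude one suffices here because our bounds depend only on $\log m$.

\begin{lemma}[Contraction]\label{lem:contraction}
Let $\bfk\in\mathcal K$, $\omega=1/(8\kappa_+)$, $k=1$ and $k_0=2$. In the energy norm of $A_L$, the operator $I-B_LA_L$ has norm at most $1-cL^{-3}$, where $c$ depends only on $\kappa_\pm$ and $N_1$.
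\end{lemma}

\section{Methodology of pipelined multilevel networks}\label{sec:method}

\citet{HGE} admit any computational graph made of convolutions and standard library components. Our upper bounds hold in the following narrower class.

\begin{definition}[CNN]\label{def:cnn}
A \emph{feature map} is a function from $\ZZ^2$ to some $\RR^n$ ($n$ channels) that vanishes outside a rectangle fixed in advance, its \emph{window}. A \emph{CNN} is a finite sequence of layers. A layer reads the channelwise concatenation $X$ of some inputs and earlier feature maps. On its own window it computes
\[
Y(p)=W_*+\sum_\delta W_\delta X(s\odot p+\delta)\qquad\text{or}\qquad Y(p)=W_*+\sum_{p',\delta:\ s\odot p'+\delta=p}W_\delta X(p'),
\]
possibly followed by the entrywise activation $\varrho$. Here $s\in\NN^2$ is the stride, $s\odot p=(s_1p_1,s_2p_2)$, and $\delta$ ranges over a rectangle containing $0$. The output is the last feature map.

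The \emph{number of weights} $M(\Psi)$ counts all entries, zero or not, of all kernels $W_\delta$ and biases $W_*$, separately for each layer. A CNN is \emph{elementary} if all kernels lie in $\{-1,0,1\}^2$, all strides lie in $\{1,2\}^2$, and all channel numbers are bounded by an absolute constant. It is \emph{isotropic} if $s_1=s_2$ in every layer.
\end{definition}

Choosing windows amounts to the usual zero padding and cropping. The input $\bfk$ has window $\{0,\dots,N\}^2$. The other inputs and the output have window $I_L$.

The construction has four steps. Let $b$ be of order $\log(2Lmkk_0)$.
\begin{description}[leftmargin=0em]
\item[Step 1: Collecting the iterates.] We regard the multigrid iterates as the coefficients of a polynomial modulo $z^{2^b}$. It satisfies a single linear equation.
\item[Step 2: Eliminating levels.] We eliminate $b$ levels at a time from this equation, from fine to coarse. Each of the $\lceil L/b\rceil$ stages inverts one matrix polynomial. Because of the truncation in $z$, every matrix has bandwidth $2^{O(b)}$.
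\item[Step 3: Pipelining.] One inversion takes $b$ Newton steps. However, a stage can begin as soon as the previous stage has found its first few coefficients. Running all stages together takes $O(L/b+b)$ rounds.
\item[Step 4: Convolutional realization.] We store the matrices of all levels in one feature map. Strides $(2,1)$ and $(1,2)$ move binary digits between the two pixel coordinates. With them, all the banded matrices are multiplied at once using $O(b)$ weights.
\end{description}
In total this gives $O((L/b+b)\,b)=O(L+b^2)$ weights.

\section{Theoretical analysis}\label{sec:analysis}

For the upper bounds we assume, as \citet{HGE} do, that $\varrho$ is $C^3$ near some point $x_0$ with $\varrho''(x_0)\ne0$. Sigmoid, softplus, swish and ELU are examples.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For all $L,m,k,k_0\in\NN$ and $\omega,M_0,\eps>0$ there is an elementary CNN $\Psi$ such that
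\begin{enumerate}[label=(\roman*)]
\item $\norm{\Psi(\bfu_0,\bfk,\bff)-\mg^m_{k_0,k}(\bfu_0,\bfk,\bff)}_{H^1}\le\eps$ whenever all entries of $\bfu_0,\bfk,\bff$ lie in $[-M_0,M_0]$;
\item $M(\Psi)\le C\big(\log(1/h)+\log^2(2mkk_0)\big)$;
\item every feature map has at most $Ch^{-2}(Lmkk_0)^C$ entries.
\end{enumerate}
\end{theorem}

No ellipticity is needed here. With ellipticity we obtain a bound for Problem~\ref{prob}.

\begin{corollary}\label{cor:solution}
There is a constant $C$, depending only on $\kappa_\pm$ and $N_1$, with the following property. For all $L\in\NN$ and $0<\eps\le1/4$, with $q=\log\log(1/\eps)$, there is an elementary CNN $\Psi$ such that
\begin{enumerate}[label=(\roman*)]
\item $\norm{\Psi(\bfk,\bff)-\bfv_h(\bfk,\bff)}_{H^1}\le\eps$ for all $\bfk\in\mathcal K$ and $\norm{\bff}_*\le1$;
\item $M(\Psi)\le C\big(\log(1/h)+q\min\{q,\log(1/h)\}\big)$;
\item every feature map has at most $Ch^{-2}\big(\log\frac1{h\eps}\big)^C$ entries.
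\end{enumerate}
\end{corollary}

For a given $\bff\neq0$, rescaling the input and the output gives the error $\eps\norm{\bff}_*$. This holds uniformly over any parametric family $(\bfk_\bfy)_{\bfy\in\Gamma}$ in $\mathcal K$, whatever the dimension of $\Gamma$.

The term $\log(1/h)$ cannot be reduced.

\begin{theorem}\label{thm:lower}
Let $\bff$ be the load vector of $f\equiv1$. Let $\Psi$ be any CNN, with any activation, such that $\norm{\Psi(\bfk,\bff)-\bfv_h(\bfk,\bff)}_{H^1}\le\eps\le1/4$ for all $\bfk\in[1,2]^{(N+1)^2}$.
\begin{enumerate}[label=(\roman*)]
\item There is $c>0$, depending only on $N_1$, such that $h\le c$ and $\eps\le c/\sqrt{\log(1/h)}$ imply $M(\Psi)\ge\log(1/h)$.
\item If $\varrho$ is a polynomial, then $M(\Psi)\ge c\log\log(1/\eps)-C$, with constants depending only on $\deg\varrho$ and $N_1$.
\end{enumerate}
\end{theorem}

\begin{remark}[Optimality]
For coefficients in $[1,2]$ and small $h$, the least possible number of weights is $\Theta(\log(1/h))$ throughout the range
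\[
2^{-2^{\sqrt{\log(1/h)}}}\le\eps\le c/\sqrt{\log(1/h)} .
\]
For each $s>0$, this range contains $\eps=h^s$ once $h$ is small. Moreover, $\varrho(t)=t^2$ is an admissible activation. Hence, for fixed $h$, the order $\log\log(1/\eps)$ in Corollary~\ref{cor:solution} cannot be improved under our assumption on $\varrho$.
\end{remark}

The networks constructed by \citet{HGE} are isotropic. Corollary~\ref{cor:solution} cannot hold within that class.

\begin{theorem}\label{thm:iso}
There is an absolute constant $c>0$ with the following property. Let $h\le c$, and let $\Psi$ be an isotropic CNN with continuous activation. If $\norm{\Psi(\mathbf 1,\bff)-\bfv_h(\mathbf 1,\bff)}_{H^1}\le7^{-1/h}$ for all $\norm{\bff}_*\le1$, then $M(\Psi)\ge ch^{-1/3}$.
\end{theorem}

Corollary~\ref{cor:solution} reaches the same accuracy with $O(\log^2(1/h))$ weights.

\begin{remark}[Parallel complexity]
Before products are replaced by activations, our network is an arithmetic circuit of bounded fan-in. Thus Problem~\ref{prob} can be solved to accuracy $\eps$ in depth $O(\log(1/h)+(\log\log(1/\eps))^2)$ with $h^{-2}\operatorname{polylog}(1/(h\eps))$ operations. This includes all computations that depend on the coefficient.
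\end{remark}

\section{Conclusion}\label{sec:conclusion}

The number of levels and the number of cycles need not multiply in the size of a CNN that emulates multigrid. Removing this product gives the optimal size $\Theta(\log(1/h))$ for every algebraic accuracy and arbitrarily rough uniformly elliptic coefficients.

These are statements about expressivity, and we make no claim about training. The constants are large, and a forward pass costs a polylogarithmic factor more than multigrid. As in the earlier work, the magnitude of the weights is not controlled and ReLU is not covered. When $\log\log(1/\eps)$ is much larger than $\sqrt{\log(1/h)}$, a gap remains between our upper and lower bounds. It also remains open whether isotropic networks can attain $O(\log(1/h))$ weights at $\eps=h$.

\appendix
\section{Proofs for the results of Sections~\ref{sec:mg} and~\ref{sec:analysis}}\label{app}

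\subsection{Mathematical notation}

Vectors and matrices on $I_\ell$ are extended by zero to $\ZZ^2$. The identity on $I_\ell$ then becomes a diagonal $0$--$1$ matrix $\chi_\ell$. All objects belonging to a level $\ell\notin\{1,\dots,L\}$ are zero. A matrix $F$ has \emph{bandwidth} at most $\beta$ if $F(x,y)=0$ for $|x-y|_\infty>\beta$. Bandwidth bounds add under multiplication.

Let $U$ insert zeros: $(U\bfv)(2x)=\bfv(x)$, and $U\bfv=0$ outside $2\ZZ^2$. Put
\[
\down F=U^TFU,\qquad \up F=UFU^T,\qquad (\tau_\delta F)(x,y)=F(x+\delta,y).
\]
Thus $(\down F)(x,y)=F(2x,2y)$. The map $\down$ halves a bandwidth bound and $\up$ doubles it. Since $U^TU=I$,
\begin{equation}\label{eq:commute}
UF=(\up F)U .
\end{equation}
A coarse hat function has value $1$ at its centre and $1/2$ at the six neighbouring fine nodes. Hence
\begin{equation}\label{eq:H}
P_{\ell-1}=H_\ell U,\qquad H_\ell:=\chi_\ell\Big(\tau_0+\tfrac12\sum_{\delta\in\{\pm(1,0),\pm(0,1),\pm(1,1)\}}\tau_\delta\Big)\up\chi_{\ell-1}.
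\end{equation}
Both $H_\ell$ and $A_\ell$ have bandwidth at most $1$.

Fix integers $1\le b\le w$ and put
\[
K=2^b,\qquad J=\{-2^w,\dots,2^w-1\},\qquad \mathcal R=\RR[z]/(z^K),\qquad \theta=\frac z{1-z}\in\mathcal R.
\]
A \emph{family} is a tuple $F=(F_\ell)_{\ell=1}^K$ of finitely supported matrices on $\ZZ^2$ with entries in $\mathcal R$. We call $\ell$ the \emph{slot}, and read $F_\ell$ as zero for other $\ell$. A family is \emph{admissible} if all its bandwidths are less than $2^w$.

A vector $\bfv$ is stored as $\diag(\bfv)$. Then $\down$ and $\up$ act as $U^T$ and $U$, and $F\bfv$ is the vector of row sums of $F\diag(\bfv)$.

\subsection{CNNs: index arithmetic by strided convolutions}

A \emph{product network} is an elementary CNN without activations in which we also allow the entrywise product of two feature maps. Its \emph{length} is its number of layers and products.

\begin{lemma}\label{lem:product}
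A product network of length $n$ can be approximated uniformly on any bounded set of inputs, to any accuracy, by an elementary CNN with $O(n)$ weights and the same windows.
\end{lemma}

\begin{proof}
This is the argument of \citet{HGE}. By Taylor's theorem,
\[
\frac{\varrho(x_0+\zeta a+\zeta a')-\varrho(x_0+\zeta a)-\varrho(x_0+\zeta a')+\varrho(x_0)}{\zeta^2\varrho''(x_0)}\longrightarrow aa'\qquad(\zeta\to0),
\]
uniformly for bounded $a,a'$. The left side is computed by two layers with $1\times1$ kernels. Use it in place of every product. Each exact layer is a continuous map between finite-dimensional spaces. By induction over the layers, every feature map therefore converges uniformly to the exact one.
\end{proof}

A \emph{tensor} is a finitely supported real array $T(x,d,e,\ell,j,j')$ with $x\in\ZZ^2$, $d,e\in J^2$ and $\ell-1,j,j'\in\{0,\dots,K-1\}$. An admissible family $F$ is represented by the tensor with
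\[
T(x,d,0,\ell,j,0)=\text{coefficient of $z^j$ in }F_\ell(x,x+d),
\]
and $T=0$ if $(e,j')\ne(0,0)$. The indices $e$ and $j'$ are working space for multiplication.

We now store tensors as feature maps. Divide the indices into three \emph{groups}: $(x_\nu,d_\nu,e_\nu)$ for $\nu=1,2$, and $(\ell-1,j,j')$ for $\nu=0$. Let $t=w$ for groups $1$ and $2$, and $t=b$ for group $0$. A triple $y$ in group $\nu$ has a unique expansion
\[
y=2^ty^{\rm hi}+\sum_{i<t}2^ia_{\nu,i},\qquad y^{\rm hi}\in\ZZ^3,\quad a_{\nu,i}\in\{0,1\}^3 .
\]
For $\nu=1,2$ we have $y^{\rm hi}=(\mu_\nu,\sigma_\nu,\sigma'_\nu)\in\ZZ\times\{-1,0\}^2$. For $\nu=0$ we have $y^{\rm hi}=0$. We call the $a_{\nu,i}$ \emph{letters}, read them as octal digits, and write $[\mu;a_{t-1},\dots,a_0]=8^t\mu+\sum_i8^ia_i$. The tensor entry is stored at the pixel
\begin{equation}\label{eq:layout}
p_1=[\mu_1;a_{1,w-1},\dots,a_{1,0},a_{0,b-1},\dots,a_{0,0}],\qquad p_2=[\mu_2;a_{2,w-1},\dots,a_{2,0}],
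\end{equation}
in the channel $(\sigma_1,\sigma_1',\sigma_2,\sigma_2')$. This is a bijection between tensor indices and the positions of a $16$-channel array on $\ZZ^2$.

The map $X\mapsto\big(X(2p_1,p_2),X(2p_1+1,p_2)\big)$ is a convolution with stride $(2,1)$. It \emph{pops} the lowest bit of $p_1$ into the channel index. Its inverse is a transposed convolution, which \emph{pushes} a bit from the channel index onto $p_1$. Stride $(1,2)$ does the same for $p_2$. So six layers \emph{transfer} the lowest letter of one coordinate to the other. Transferring several letters and then transferring them back restores their order.

In the next three lemmas, each window is chosen large enough that nothing is cut off. The windows are estimated in Remark~\ref{rem:size}.

\begin{lemma}[Affine index relations]\label{lem:index}
Fix a group. Consider a system $\hat\Lambda\hat y+\Lambda y=\eta$ of at most four equations for two triples $\hat y,y$ of this group. Assume that $\hat\Lambda,\Lambda$ have entries in $\{-1,0,1\}$ and that $\eta$ is integral with $|\eta|_\infty\le2^t$. For a group $\nu\in\{1,2\}$, assume also that $\hat x_\nu$ and $x_\nu$ occur in the first equation as $\hat x_\nu-x_\nu$, and in no other equation. Then
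\[
T'(y)=\sum_{\hat y:\ \hat\Lambda\hat y+\Lambda y=\eta}T(\hat y),
\]
with the other groups unchanged, is computed by $O(w)$ elementary linear layers.
\end{lemma}

\begin{proof}
Write $\eta=2^t\eta^{\rm hi}+\sum_{i<t}2^i\eta_i$ with $0$--$1$ vectors $\eta_i$, so that $|\eta^{\rm hi}|_\infty\le1$. Let $\hat a_i$ and $a_i$ be the letters of $\hat y$ and $y$. Define carries by
\begin{equation}\label{eq:carry}
\gamma_0=0,\qquad 2\gamma_{i+1}=\gamma_i+\hat\Lambda\hat a_i+\Lambda a_i-\eta_i .
\end{equation}
By induction $|\gamma_i|_\infty\le7$. Reducing the system modulo $2,4,\dots,2^t$ shows that it holds if and only if all carries are integral and
\begin{equation}\label{eq:high}
\gamma_t+\hat\Lambda\hat y^{\rm hi}+\Lambda y^{\rm hi}=\eta^{\rm hi}.
\end{equation}

For group $1$, first transfer the letters of group $0$ to $p_2$, and return them at the very end. In all cases the letters of the chosen group are now the lowest letters of their coordinate. Add a channel index $\gamma$, which ranges over the at most $15^4$ integral carries. Place the data at $\gamma=0$ and zeros elsewhere.

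For $i=0,\dots,t-1$, do the following. Pop the letter $\hat a_i$. Apply the $1\times1$ convolution whose output channel $(\gamma_{i+1},a_i)$ is the sum of the input channels $(\gamma_i,\hat a_i)$ satisfying \eqref{eq:carry}. Push $a_i$ onto the other coordinate.

By induction, after $i$ rounds the entry belonging to $\gamma$, to $a_0,\dots,a_{i-1}$ and to the unread part of $\hat y$ is the sum of $T$ over those $\hat a_0,\dots,\hat a_{i-1}$ for which $\gamma_1,\dots,\gamma_i$ are integral and $\gamma_i=\gamma$.

It remains to sum over the pairs $(\gamma_t,\hat y^{\rm hi})$ that satisfy \eqref{eq:high}. For group $0$ this is a $1\times1$ convolution. For $\nu\in\{1,2\}$, the coordinate $p_\nu$ now equals $\hat\mu_\nu$. The first equation of \eqref{eq:high} prescribes $\hat\mu_\nu-\mu_\nu$ as a function of the input and output channels, of modulus at most $12$. The other equations involve only channels. So the sum is a convolution of radius at most $12$, and boundedly many elementary layers compute it. Finally, transfer the letters $a_{t-1},\dots,a_0$ back.
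\end{proof}

\begin{lemma}[Rescaling and loading]\label{lem:rescale}
The following maps and their adjoints are computed by $O(w)$ elementary linear layers.
\begin{enumerate}[label=(\roman*)]
\item For $r\le w$, the map $T\mapsto T(2^rx,2^rd,2^re,\ell,j,j')$, where entries outside the index range are zero.
\item For a given slot, the map from a one-channel image $\bfv$ to the family with $\diag(\bfv)$ in that slot and zero elsewhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Treat groups $1$ and $2$ in turn, moving the letters of group $0$ aside as before. Pop $r$ letters, each time keeping only the channels of the zero letter. The high parts $(\mu,\sigma,\sigma')$ and the remaining $w-r$ letters now describe the output index, but in an expansion of length $w-r$.

To restore length $w$, transfer these letters to the other coordinate and repeat the following $r$ times. Pop the lowest bit $\beta$ of $\mu$. Push the letter $(\beta,-\sigma,-\sigma')$ onto the other coordinate, filling the positions of the other letters with zeros. Since
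\[
(\mu,\sigma,\sigma')=2(\lfloor\mu/2\rfloor,\sigma,\sigma')+(\beta,-\sigma,-\sigma'),
\]
this lengthens the expansion without changing the index. Finally, transfer all $w$ letters back.

(ii) For $\nu=1,2$ in turn, repeat $w$ times: pop a bit $\beta$ of $p_\nu$ and push the letter $(\beta,0,0)$ onto the other coordinate. Then transfer these $w$ letters back. After both directions are done, push the $b$ letters of $(\ell-1,0,0)$ onto $p_1$, where $\ell$ is the given slot. Put the result in channel $(0,0,0,0)$.

Both maps are chains of layers without bias. The adjoint of such a chain is the reversed chain of transposed layers.
\end{proof}

\subsection{Realizing the building blocks}

\begin{definition}[Basic operations]\label{def:ops}
The \emph{basic operations} on families are:
\begin{enumerate}[label=(\roman*)]
\item a fixed real linear combination of two families, and the product $(F_\ell F'_\ell)_\ell$;
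\item slotwise transposition, row summation, and $\tau_\delta$ for $|\delta|_\infty\le1$;
\item the shifts $F\mapsto(F_{\ell\pm r})_\ell$ for $r\le b$, and erasing all slots except a given one;
\item extracting the coefficient of a given power $z^{j_0}$, and the map $F\mapsto(1-z)^{-1}F|_{z=0}$;
\item slotwise $\down^r$ and $\up^r$ for $r\le b$;
\item loading an image into a given slot, and reading out a real vector from a given slot.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:ops}
Each basic operation is computed exactly by a product network of length $O(w)$, provided its arguments and its result are admissible.
\end{lemma}

\begin{proof}
Linear combinations are $1\times1$ convolutions. Operations (v) and (vi) are the maps of Lemma~\ref{lem:rescale} and their adjoints. For the others we apply Lemma~\ref{lem:index} with the following relations. Hatted indices belong to the input, and a blank entry means that the group is unchanged.
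\begin{center}
\begin{tabular}{lll}
\toprule
 & groups $1$ and $2$ & group $0$\\
\midrule
transposition & $\hat x=x+d,\ \hat d=-d,\ \hat e=e$ & \\
row summation & $\hat x=x,\ d=0,\ \hat e=e$ & \\
$\tau_\delta$ & $\hat x=x+\delta,\ \hat d=d-\delta,\ \hat e=e$ & \\
shift & & $\hat\ell=\ell\pm r,\ \hat\jmath=j,\ \hat\jmath'=j'$\\
keeping slot $\ell_0$ & & $\hat\ell=\ell,\ \ell=\ell_0,\ \hat\jmath=j,\ \hat\jmath'=j'$\\
coefficient of $z^{j_0}$ & & $\hat\ell=\ell,\ \hat\jmath=j_0,\ j=0,\ \hat\jmath'=j'$\\
$(1-z)^{-1}F|_{z=0}$ & & $\hat\ell=\ell,\ \hat\jmath=0,\ \hat\jmath'=j'$\\
\midrule
first factor & $\hat x=x,\ \hat d=e,\ \hat e=0$ & $\hat\ell=\ell,\ \hat\jmath=j',\ \hat\jmath'=0$\\
second factor & $\hat x=x+e,\ \hat d=d-e,\ \hat e=0$ & $\hat\ell=\ell,\ \hat\jmath=j-j',\ \hat\jmath'=0$\\
contraction & $\hat x=x,\ \hat d=d,\ e=0$ & $\hat\ell=\ell,\ \hat\jmath=j,\ j'=0$\\
\bottomrule
\end{tabular}
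\end{center}
The first seven rows give (ii)--(iv). For the product, apply ``first factor'' to $F$ and ``second factor'' to $F'$, and multiply the two feature maps entrywise. Writing $[z^j]$ for the coefficient of $z^j$, the entry at $(x,d,e,\ell,j,j')$ is then
\[
[z^{j'}]F_\ell(x,x+e)\cdot[z^{j-j'}]F'_\ell(x+e,x+d).
\]
This is also true when $d-e\notin J^2$ or $j<j'$, since both sides then vanish. The contraction sums over $e$ and $j'$. It gives $[z^j](F_\ell F'_\ell)(x,x+d)$, stored at $e=0$, $j'=0$.
\end{proof}

\begin{remark}[Size of the windows]\label{rem:size}
Suppose that all images and families involved are supported on indices $x$ with $|x|_\infty\le CKN$. At every moment, each pixel coordinate consists of a leading integer of modulus $O(KN)$ followed by further bits. The two coordinates together carry $O(w)$ such bits. Hence windows with $2^{O(w)}N^2$ pixels suffice. The support condition holds in all computations below: the matrices of level $\ell$ are supported on $I_\ell\times I_\ell$, and intermediate results arise from these by unit translations or by at most $b$ upsamplings.
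\end{remark}

\begin{lemma}[Assembly]\label{lem:assembly}
The families having $\chi_L$, respectively $A_L$, in a given slot and zero elsewhere are computed from $\bfk$ by a product network of length $O(w)$.
\end{lemma}

\begin{proof}
A layer with kernel $0$, bias $1$ and window $I_L$ produces the diagonal of $\chi_L$, which we load. Let $y,y-\delta\in I_L$ with $|\delta|_\infty\le1$. The entry $A_L(y-\delta,y)$ is a linear combination of the values of $\bfk$ at $y$ and its neighbours, with coefficients independent of $y$. It is therefore the value at $y$ of a $3\times3$ convolution $\mathbf a_\delta$ of $\bfk$. Then $A_L=\chi_L\big(\sum_\delta\tau_\delta\diag(\mathbf a_\delta)\big)\chi_L$ takes $O(1)$ basic operations.
\end{proof}

\subsection{Pipelined elimination of the levels}

In this subsection $b$ is the least integer with
\begin{equation}\label{eq:parameters}
K=2^b>\max\{L,m,2k,k_0\},\qquad\text{and}\qquad w=3b+3,\quad n=\lceil L/b\rceil .
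\end{equation}
In particular $b\ge2$. Let $\chi^\circ$ and $A^\circ$ be the families of Lemma~\ref{lem:assembly} for slot $L$.

We first merge $b$ consecutive levels. Put $G_\ell=E_\ell H_\ell$. By \eqref{eq:H}, Lemma~\ref{lem:additive} reads
\[
B_\ell=R_\ell+G_\ell(\up B_{\ell-1})G_\ell^T\qquad(\ell\le L).
\]
Starting from $H^{[1]}=H$, $G^{[1]}=G$ and $R^{[1]}=R$, define
\begin{equation}\label{eq:blocks}
H^{[r+1]}_\ell=H_\ell\,\up H^{[r]}_{\ell-1},\qquad
G^{[r+1]}_\ell=G_\ell\,\up G^{[r]}_{\ell-1},\qquad
R^{[r+1]}_\ell=R_\ell+G_\ell(\up R^{[r]}_{\ell-1})G_\ell^T .
\end{equation}
Induction on $r$ with \eqref{eq:commute} gives
\[
P_{\ell-1}\cdots P_{\ell-r}=H_\ell^{[r]}U^r,\qquad B_\ell=R^{[r]}_\ell+(G_\ell^{[r]}U^r)B_{\ell-r}(G_\ell^{[r]}U^r)^T .
\]
With $\bar R=R^{[b]}$, $\bar G=G^{[b]}$ and $Q_\ell=\bar G_\ell U^b$, we obtain
\begin{equation}\label{eq:blockB}
B_\ell=\bar R_\ell+Q_\ell B_{\ell-b}Q_\ell^T .
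\end{equation}
Here $\bar R_\ell$ is supported on $I_\ell\times I_\ell$ and $Q_\ell$ on $I_\ell\times I_{\ell-b}$. For $\ell\le b$ we have $Q_\ell=0$.

\begin{lemma}[Setup]\label{lem:setup}
The families $\chi$, $\theta\chi$, $\bar R$ and $\bar G$ are obtained from $\chi^\circ$ and $A^\circ$ by $O(n+b)$ basic operations. All bandwidths that occur are at most $\beta:=2K^2$.
\end{lemma}

\begin{proof}
Put $(\Gamma_rF)_\ell=\down^rF_{\ell+r}$. For $1\le\ell\le L-r$ we have $\chi_\ell=\down^r\chi_{\ell+r}$. Each difference $L-\ell$ has a unique form $ib+a$ with $0\le i<n$ and $0\le a<b$. Therefore
\[
\chi=\Big(\sum_{a<b}\Gamma_1^a\Big)\Big(\sum_{i<n}\Gamma_b^i\Big)\chi^\circ ,
\]
which takes $O(n+b)$ operations. Next, $\theta\chi=(1-z)^{-1}\chi-\chi$. The families $H$ and $H^{[b]}$ take $O(b)$ operations by \eqref{eq:H} and \eqref{eq:blocks}.

The displayed formula also produces the family $A=(A_\ell)_\ell$ from $A^\circ$, if we redefine
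\[
(\Gamma_rF)_\ell=\down^r\big((H^{[r]}_{\ell+r})^TF_{\ell+r}H^{[r]}_{\ell+r}\big),\qquad r\in\{1,b\}.
\]

Put $Z=\chi-\omega A$ and $Z^0=\chi$. From the pair $(Z^a,\sum_{i<a}Z^i)$, the pairs for $2a$ and $a+1$ follow in $O(1)$ operations. Hence the powers and sums in \eqref{eq:ER} take $O(b)$ operations, for all levels at once. Slot $1$ of $R$ is set separately by selecting that slot. Then \eqref{eq:blocks} gives $\bar G$ and $\bar R$ in $O(b)$ further operations.

The bandwidths of $G$ and $R$ are at most $K$. By \eqref{eq:blocks}, those of $H^{[r]}$, $G^{[r]}$ and $R^{[r]}$ are at most $2^r-1$, $(2^r-1)K$ and $(2^r-1)2K$, respectively. These bounds also cover the partial products in \eqref{eq:blocks}. The products formed in $\Gamma_r$ have bandwidth at most $2K$.
\end{proof}

Call the levels $\ell_i=L-ib$, $0\le i<n$, \emph{active}. Let $\bfu^t$ be the iterate after $t$ V-cycles, with $\bfu^0=\bfu_0$. Over the ring $\mathcal R$, put
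\[
\bfc_L=\sum_{t<K}z^t(\bfu^t-\bfu_0),\qquad \bfg_L=(1-z)^{-1}(\bff-A_L\bfu_0),\qquad S_L=A_L .
\]
For active $\ell$ in decreasing order, define
\begin{equation}\label{eq:riccati}
X_\ell=(\chi_\ell+\theta S_\ell\bar R_\ell)^{-1},\qquad S_{\ell-b}=Q_\ell^TX_\ell S_\ell Q_\ell,\qquad \bfg_{\ell-b}=Q_\ell^TX_\ell\bfg_\ell .
\end{equation}
The inverse is taken on $I_\ell$. It exists for every $\bfk$, because $\theta$ is nilpotent.

\begin{lemma}[Elimination]\label{lem:elimination}
The vector $\bfc_L$ is the last term of the recursion, over active $\ell$ in increasing order,
\begin{equation}\label{eq:back}
\bfc_\ell=Q_\ell\bfc_{\ell-b}+\theta\bar R_\ell X_\ell(\bfg_\ell-S_\ell Q_\ell\bfc_{\ell-b}),\qquad \bfc_{L-nb}=0 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:additive}, $\bfu^t-\bfu_0=\sum_{t'<t}B_L(\bff-A_L\bfu^{t'})$. Since $\theta=z+z^2+\cdots$, this is the case $\ell=L$ of
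\begin{equation}\label{eq:fixed}
\bfc_\ell=\theta B_\ell\bfr_\ell,\qquad \bfr_\ell=\bfg_\ell-S_\ell\bfc_\ell .
\end{equation}
Suppose that \eqref{eq:fixed} holds on an active level $\ell$. Define $\bfr_{\ell-b}=Q_\ell^T\bfr_\ell$ and $\bfc_{\ell-b}=\theta B_{\ell-b}\bfr_{\ell-b}$. By \eqref{eq:blockB},
\[
\bfc_\ell=\theta\bar R_\ell\bfr_\ell+Q_\ell\bfc_{\ell-b}.
\]
Insert this into the second equation of \eqref{eq:fixed} and solve for $\bfr_\ell$. The result is
\[
\bfr_\ell=X_\ell(\bfg_\ell-S_\ell Q_\ell\bfc_{\ell-b}).
\]
The last two displays give \eqref{eq:back}. Multiplying the last one by $Q_\ell^T$ gives $\bfr_{\ell-b}=\bfg_{\ell-b}-S_{\ell-b}\bfc_{\ell-b}$. So \eqref{eq:fixed} holds on level $\ell-b$. Finally, $\bfc_{L-nb}=0$ because $L-nb\le0$.
\end{proof}

The next lemma evaluates the $n$ nested inversions of \eqref{eq:riccati} in $O(n+b)$ operations rather than $O(nb)$.

\begin{lemma}[Pipelining]\label{lem:pipeline}
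Define families by $X^{(0)}=\chi$, $S^{(0)}=A^\circ$ and
\begin{align*}
X^{(t+1)}_\ell&=2X^{(t)}_\ell-X^{(t)}_\ell\big(\chi_\ell+\theta S^{(t)}_\ell\bar R_\ell\big)X^{(t)}_\ell,\\
S^{(t+1)}_\ell&=A^\circ_\ell+\down^b\big(\bar G_{\ell+b}^TX^{(t)}_{\ell+b}S^{(t)}_{\ell+b}\bar G_{\ell+b}\big).
\end{align*}
\begin{enumerate}[label=(\roman*)]
\item For $t=2n+b$, we have $X^{(t)}_\ell=X_\ell$ and $S^{(t)}_\ell=S_\ell$ on all active levels.
\item Each round consists of $O(1)$ basic operations on admissible families.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\ord F$ be the smallest exponent of $z$ occurring in $F$, with $\ord0=\infty$. We claim that for $0\le i<n$ and $t\ge0$,
\begin{equation}\label{eq:orders}
\ord\big(X_{\ell_i}-X^{(t)}_{\ell_i}\big)\ge2^{t-2i},\qquad \ord\big(S_{\ell_i}-S^{(t)}_{\ell_i}\big)\ge\lfloor2^{t+1-2i}\rfloor .
\end{equation}
Since $\bar G_{L+b}=0$, we have $S_L^{(t)}=S_L$ for all $t$. This settles the second inequality for $i=0$. For $t=0$, the first inequality holds because $X_\ell\equiv\chi_\ell\pmod z$, and the second is trivial when $i\ge1$.

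Assume \eqref{eq:orders} for some $t$. Omit the subscript $\ell_i$ and put $Y=X^{-1}=\chi+\theta S\bar R$. Expanding the right side shows that
\[
X-X^{(t+1)}=(X-X^{(t)})Y(X-X^{(t)})+\theta X^{(t)}(S^{(t)}-S)\bar RX^{(t)} .
\]
The two terms have orders at least $2\cdot2^{t-2i}$ and $1+\lfloor2^{t+1-2i}\rfloor$. This gives the first inequality for $t+1$. If $i+1<n$, then also
\[
S_{\ell_{i+1}}-S^{(t+1)}_{\ell_{i+1}}=Q^T\big((X-X^{(t)})S+X^{(t)}(S-S^{(t)})\big)Q .
\]
This has order at least $\lfloor2^{t-2i}\rfloor=\lfloor2^{(t+1)+1-2(i+1)}\rfloor$, which completes the induction. For $t=2n+b$, all orders in \eqref{eq:orders} are at least $K$, so the differences vanish in $\mathcal R$.

(ii) Multiplication by $\theta$ is a product with the family $\theta\chi$, so only admissibility needs proof. We claim that in every slot, for every $t$ and $j$,
\[
[z^j]X^{(t)}\text{ has bandwidth at most }2j\beta,\qquad [z^j]S^{(t)}\text{ has bandwidth at most }(2j+1)\beta .
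\]
This holds for $t=0$. Assume it for $t$. Then $[z^j](\theta S^{(t)}\bar R)=\sum_{j'<j}[z^{j'}]S^{(t)}\bar R$ has bandwidth at most $2j\beta$. The bound $2j\beta$ is preserved by sums and products of matrix polynomials. So it holds for $X^{(t+1)}$.

The matrix $[z^j](\bar G^TX^{(t)}S^{(t)}\bar G)$ has bandwidth at most $(2j+3)\beta$. Applying $\down^b$ divides this by $2^b\ge4$, which proves the claim for $S^{(t+1)}$. Since $j<K$, all intermediate results have bandwidth at most $(2K+1)\beta\le6K^3<2^w$.
\end{proof}

\subsection{Putting the pieces together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $b$, $w$ and $n$ as in \eqref{eq:parameters}. The product network performs four tasks.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Setup.} Compute $\chi^\circ$, $A^\circ$, $\chi$, $\theta\chi$, $\bar R$ and $\bar G$ by Lemmas~\ref{lem:assembly} and~\ref{lem:setup}. Load $\bfu_0$ and $\bff$ into slot $L$, and form $\bfg_L$.
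\item \textbf{Inversion.} Run $2n+b$ rounds of Lemma~\ref{lem:pipeline}. This gives $X_\ell$ and $S_\ell$ in all active slots.
\item \textbf{Substitution.} Compute the $\bfg_\ell$ from \eqref{eq:riccati}, and then the $\bfc_\ell$ from \eqref{eq:back}, one active level at a time. Each vector is stored in its own slot of an otherwise zero family. Apply the matrices to the vectors one by one. Each level then takes $O(1)$ basic operations, and no larger bandwidths arise.
\item \textbf{Output.} Extract $[z^m]\bfc_L$, which is possible since $m<K$. Add $\bfu_0$ and read out slot $L$.
\end{enumerate}
By Lemma~\ref{lem:elimination}, the output equals $\bfu^m=\mg^m_{k_0,k}(\bfu_0,\bfk,\bff)$ exactly, for all inputs.

We have used $O(n+b)$ basic operations on admissible families. By Lemma~\ref{lem:ops}, the length of the network is $O((n+b)w)=O(L+b^2)$. Since $K\le4Lmkk_0$ and $\log^2(2L)\le CL$, the length is $O(L+\log^2(2mkk_0))$. Now apply Lemma~\ref{lem:product} and use the equivalence of norms on $V_L$. As $L\le\log(1/h)$, this proves (i) and (ii) of the theorem. Remark~\ref{rem:size} gives (iii).
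\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:solution}]
The inputs under consideration form a bounded set. For $\bfk\in\mathcal K$, the energy norm is uniformly equivalent to the $H^1$ norm, and $\norm{\bfv_h(\bfk,\bff)}_{H^1}\le C$.

Suppose first that $q\le\log(1/h)$. Choose $\omega$, $k$ and $k_0$ as in Lemma~\ref{lem:contraction}, and let $\bfu_0=0$. After $m$ cycles the $H^1$ error is at most $C\exp(-cm/L^3)$. This is at most $\eps/2$ for some $m\le CL^3\log(1/\eps)$. Then $\log^2(4m)\le C(L+q^2)$. Theorem~\ref{thm:main} with accuracy $\eps/2$ gives all three claims.

Suppose now that $q>\log(1/h)$. In this case repeated squaring suffices. Take $b=1$ and $w=\lceil\log N\rceil+1$, so that every matrix on $I_L$ is admissible, and work in a single slot. With $\omega=1/(8\kappa_+)$ and $Z=\chi_L-\omega A_L$, the vector
\[
\omega\sum_{i<2^t}Z^i\bff=(\chi_L-Z^{2^t})\bfv_h(\bfk,\bff)
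\]
is obtained by Lemma~\ref{lem:assembly} and $O(t)$ basic operations. By \eqref{eq:fe} and the Poincar\'e inequality, the spectrum of $Z$ lies in $[0,1-ch^2]$. So the $H^1$ error is at most $C\exp(-ch^22^t)$. This is at most $\eps/2$ for some $t\le C(\log(1/h)+q)\le2Cq$. Lemmas~\ref{lem:ops} and~\ref{lem:product} give $O(q\log(1/h))$ weights. By Remark~\ref{rem:size}, the feature maps have at most $h^{-C}\le(\log(1/\eps))^C$ entries.
\end{proof}

\subsection{Lower bounds}

Write $M=M(\Psi)$, and let $m_i$ be the number of weights of layer $i$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $u_1\in V_L$ be the discrete solution for $\bfk=\mathbf1$. The number $\int_Du_1=\norm{\nabla u_1}_{L^2}^2$ is positive for $L=1$ and nondecreasing in $L$, since the spaces are nested. So it is at least some $c_1>0$ that depends only on $N_1$.

(i) Choose a node $x^*$ with $u_1(x^*)\ge c_1$. An entry of layer $i$ reads at most $m_i$ earlier entries. Hence the output at $x^*$ depends on the values of $\bfk$ only on a set $\Sigma$ of at most $\prod_im_i\le2^M$ nodes.

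Let $\bfk'$ equal $1$ on $\Sigma$ and $2$ elsewhere, and let $u'$ be its discrete solution. The network gives the same output at $x^*$ for $\bfk'$ and for $\mathbf 1$. On the other hand, $u'$ is close to $u_1/2$. Indeed,
\[
\int_D\kappa'_h\nabla(u'-u_1/2)\cdot\nabla v=\frac12\int_D(2-\kappa_h')\nabla u_1\cdot\nabla v\qquad(v\in V_L),
\]
and $2-\kappa_h'$ is supported in a set $\Omega$ of area at most $3h^22^M$. Testing with $v=u'-u_1/2$ gives $\norm{u'-u_1/2}_{H^1}\le C\norm{\nabla u_1}_{L^2(\Omega)}$.

We use three standard facts \citep[Chapters~4 and~5]{BS}. The solution $u\in H^1_0(D)$ of $-\Delta u=1$ lies in $H^2(D)\subset W^{1,4}(D)$. Its Galerkin approximation satisfies $\norm{u-u_1}_{H^1}\le Ch$. Every $v\in V_L$ satisfies $\norm{v}_{L^\infty}\le C\sqrt{\log(1/h)}\,\norm{v}_{H^1}$. The first two facts and H\"older's inequality give
\[
\norm{\nabla u_1}_{L^2(\Omega)}\le C\big(h+|\Omega|^{1/4}\big)\le C(h^22^M)^{1/4}.
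\]
The third fact then gives
\[
\frac{c_1}2\le|u_1(x^*)-u'(x^*)|+\Big|u'(x^*)-\frac{u_1(x^*)}2\Big|\le C\sqrt{\log(1/h)}\,\big(\eps+(h^22^M)^{1/4}\big).
\]
If $M<\log(1/h)$, the right side is at most $Cc+Ch^{1/4}\sqrt{\log(1/h)}$. This is a contradiction when $c$ is small and $h\le c$.

(ii) Let $r=\max\{2,\deg\varrho\}$. There are at most $M$ layers, so $\pi(t)=\bff^T\Psi(t\mathbf1,\bff)/\int_Du_1$ is a polynomial of degree at most $r^M$. The solution for $t\mathbf1$ is $u_1/t$, and $\norm{\bff}_*\le1$. Hence $|1-t\pi(t)|\le2\eps/c_1$ on $[1,2]$, while $1-t\pi(t)=1$ at $t=0$.

By the extremal property of the Chebyshev polynomials $T_a$, a polynomial of degree at most $a$ that is bounded by $1$ on $[1,2]$ has modulus at most $T_a(3)\le6^a$ at $0$. Thus $1\le(2\eps/c_1)\,6^{r^M+1}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
We consider loads supported on the last column $\{x_1=N-1\}$ of $I_L$, and observe the output on the first column $\{x_1=1\}$. Let $Z$ be the corresponding block of $A_L^{-1}$.

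For $\bfk=\mathbf1$, the matrix $A_L$ is the five-point Laplacian. The orthogonal sine transform in $x_2$ splits it into matrices $\operatorname{tridiag}(-1,\lambda,-1)$ of size $N-1$, with $2<\lambda<6$. The off-diagonal corner entry of the inverse of such a matrix is the reciprocal of its determinant. By Hadamard's inequality, the determinant is at most $6^N$. So all singular values of $Z$ are at least $6^{-N}$.

Call an entry of an input or of a feature map \emph{central} if its pixel satisfies $|p|<10M$. There are at most $M+2$ channels in total, so there are at most $CM^3$ central entries. We claim that every path in the computational graph from the last column of $\bff$ to the first column of the output contains a central entry.

Suppose that some path does not. If it steps from pixel $p'$ to pixel $p$ in layer $i$, isotropy gives $p'=sp+\delta$ or $p=sp'+\delta$, with a scalar $s>0$ and $|\delta|\le m_i$. The angle between $p$ and $p'$ is therefore at most $\arcsin(m_i/(10M))\le\pi m_i/(20M)$. Along the whole path, the polar angle changes by at most $\pi/20$. However, the path starts at an angle in $[0,\pi/4]$. It ends at a pixel $(1,x_2)$ of norm at least $10$, whose angle lies in $[\pi/3,\pi/2]$. This contradiction proves the claim.

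Consequently, for our loads, the central entries determine the first column of the output. They depend continuously on $\bff$. We finish with the Borsuk--Ulam argument used for nonlinear widths \citep{DHM}. By \eqref{eq:fe}, there is an absolute $c_2>0$ such that $|\bff|=c_2h$ implies $\norm{\bff}_*\le1$. Our loads of this length form a sphere of dimension $N-2$.

If $CM^3\le N-2$, the Borsuk--Ulam theorem gives a load $\bff$ on this sphere such that $\bff$ and $-\bff$ produce the same central entries. They then produce the same first column of the output. By \eqref{eq:fe}, this column is within $Ch^{-1}7^{-N}$ of both $Z\bff$ and $-Z\bff$. Hence
\[
c_2h\,6^{-N}\le|Z\bff|\le Ch^{-1}7^{-N},
\]
which is false for small $h$. Therefore $CM^3>N-2$.
\end{proof}

\subsection{The multigrid lemmas}\label{app:mg}

\begin{proof}[Proof of Lemma~\ref{lem:additive}]
The case $\ell=1$ is the formula for $k_0$ smoothing steps. For $\ell\ge2$, omit the index $\ell$, write $P=P_{\ell-1}$, and put $R'=\omega\sum_{i<k}(I-\omega A)^i$. Then $I-AR'=I-R'A=E=E^T$ and $R'+R'E=R$.

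Let $\bfr=\bff-A\bfu$. The first $k$ smoothing steps add $R'\bfr$ and leave the residual $E\bfr$. By induction, the coarse correction adds $P\bfe$ with $\bfe=B_{\ell-1}P^TE\bfr$. The last $k$ steps add $R'(E\bfr-AP\bfe)$. The three updates sum to $R\bfr+EP\bfe=B_\ell\bfr$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Let $A=A_L$, and let $(\cdot,\cdot)_A$ and $\norm{\cdot}_A$ be its inner product and norm. Let $J_\ell$ be the matrix of the inclusion $V_\ell\subset V_L$, and put $T_\ell=\omega J_\ell J_\ell^TA$. This operator is self-adjoint for $(\cdot,\cdot)_A$, and its nonzero eigenvalues are those of $\omega A_\ell$. By \eqref{eq:fe}, $0\le T_\ell\le I$.

A smoothing step on level $\ell$ multiplies the error of the accumulated fine-grid iterate by $I-T_\ell$. Hence $I-B_LA=F^*F$, where $F=(I-T_1)\cdots(I-T_L)$ and the adjoint refers to $(\cdot,\cdot)_A$.

Given $\bfv$, put $\bfv_L=\bfv$ and $\bfv_{\ell-1}=(I-T_\ell)\bfv_\ell$. Then
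\[
\delta_\ell:=\norm{\bfv_\ell}_A^2-\norm{\bfv_{\ell-1}}_A^2\ge(T_\ell\bfv_\ell,\bfv_\ell)_A=\omega|J_\ell^TA\bfv_\ell|^2\ge\norm{T_\ell\bfv_\ell}_A^2 .
\]
Let $\delta=\sum_\ell\delta_\ell=\norm{\bfv}_A^2-\norm{F\bfv}_A^2$. It follows that $|J_\ell^TA\bfv_\ell|\le C\sqrt\delta$ and $\norm{\bfv-\bfv_\ell}_A\le\sqrt{L\delta}$.

Let $\Pi_\ell$ be the $L^2$ projection onto $V_\ell$, with $\Pi_0=0$. It satisfies $\norm{v-\Pi_\ell v}_{L^2}\le CN_\ell^{-1}\norm{\nabla v}_{L^2}$ for $v\in H_0^1(D)$ and $\ell\ge1$ \citep[Chapter~4]{BS}. Let $\bfe_\ell$ be the nodal vector of $(\Pi_\ell-\Pi_{\ell-1})v$ on level $\ell$. Then $\bfv=\sum_\ell J_\ell\bfe_\ell$. By \eqref{eq:fe}, together with the Poincar\'e inequality for $\ell=1$, we have $\norm{J_\ell\bfe_\ell}_A\le C|\bfe_\ell|\le C\norm{\bfv}_A$. Therefore
\[
\norm{\bfv}_A^2=\sum_{\ell=1}^L\Big(\bfe_\ell^TJ_\ell^TA\bfv_\ell+(\bfv-\bfv_\ell,J_\ell\bfe_\ell)_A\Big)\le CL^{3/2}\sqrt\delta\,\norm{\bfv}_A .
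\]
Thus $\delta\ge cL^{-3}\norm{\bfv}_A^2$, and $\norm{F^*F}_A=\norm{F}_A^2\le1-cL^{-3}$.
\end{proof}

\end{document}
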